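\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Stability Exponent for Ensemble Observability\\
of Bloch Equations on a Fixed Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen proved that one integrated output determines the initial states and the population density of a continuum ensemble of Bloch equations, provided that the observation function is a nonzero harmonic homogeneous polynomial of odd degree. We ask how accurately these unknowns are determined when the output is known only to within $\eps$, and how much another observation function can help. The time horizon is fixed, and all integrable inputs are available, with no bound on their size. The unknowns are bounded in $C^s$ for an integer $s\ge1$, and the density is bounded away from zero.

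For Chen's observation functions, the worst-case $L^1$ error has the exact order $(\log\log(1/\eps)/\log(1/\eps))^s$. This is the slowest rate among all continuous observation functions that make the ensemble observable. We construct a continuous observation function whose error, on every horizon, is $\eps^{2s/(2s+1)}$ up to logarithmic factors, and we prove that no continuous observation function has a larger exponent. Among observation functions of class $C^k$, the optimal exponent is $2s/(2s+2k+1)$. For $s\ge2$, we also characterize the continuous observation functions that have some positive exponent. None of them is infinitely differentiable.
\end{abstract}

\section{Introduction and Main results}

An ensemble system is a family of control systems that share one input and differ in the values of some parameters. The standard example is a sample of nuclear spins with dispersion in the Larmor frequency and in the strength of the radio frequency ({\em rf}) field. Li and Khaneja~\cite{LK06,LK09} established approximate controllability of this ensemble with Lie brackets and polynomial approximation. Beauchard, Coron, and Rouchon~\cite{BCR} studied it by functional analysis and found obstructions to exact controllability.

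The corresponding estimation problem is to recover the individual systems from measurements of the whole population. Zeng, Waldherr, Ebenbauer, and Allg\"ower~\cite{ZWEA} connected a linear version of it with tomography. Chen~\cite{Chen19} gave observability criteria for nonlinear ensembles with a known model. In~\cite{Chen20}, he treated Bloch equations whose population density is unknown as well. He asked which observation functions make the ensemble observable, and proved that every nonzero harmonic homogeneous polynomial of positive degree does so, up to a sign when the degree is even. For a known initial state and finitely many parameter values, Buchwald, Ciaramella, Salomon, and Sugny~\cite{BCSS21,BCSS24} designed inputs that identify the population.

A uniqueness theorem does not say how an error in the output affects the estimate. We know of no stability estimate for the continuum problem of~\cite{Chen20}. Here we determine, on a fixed time horizon, how far the theorem of~\cite{Chen20} can be improved in this respect. Polynomial observation functions turn out to give only logarithmic stability. Suitable rough ones give H\"older stability, and we find the best exponent that any observation function can reach.

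The reason for the difference is that, in time $T$, a harmonic of degree $n$ registers oscillations in the Larmor parameter up to frequency $nT$. A rough observation function contains harmonics of arbitrarily high degree, so it provides Fourier data in a cone. Data of this kind also arise for Radon transforms with restricted directions, where H\"older stability fails in general~\cite{AB}. It holds here because the states with a given {\em rf} parameter lie on a curve, which is a thin subset of the sphere.

Several ideas in the proofs come from earlier work. We use the composite pulses of~\cite{LK06,LK09}, an uncertainty principle of the type used by Donoho and Stark~\cite{DS}, and random series of Salem--Zygmund type~\cite{Kahane}. The use of metric entropy to prove instability is due to Mandache~\cite{Mandache}; see also~\cite{KRS}. To cover observation functions that are merely continuous, we adapt the principle of Davie~\cite{Davie} and of Catellier and Gubinelli~\cite{CG} that integration along a random path has a regularizing effect.

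\subsection{System model: Bloch equations with an integrated output}

Let $I:=[a_1,b_1]$ and $J:=[a_2,b_2]$, with $a_1<b_1$ and $0<a_2<b_2$, and let $\Sigma:=I\times J$. Define skew-symmetric matrices by
\[
\Omega_0x:=(x_2,-x_1,0),\qquad \Omega_1x:=(x_3,0,-x_1),\qquad \Omega_2x:=(0,x_3,-x_2).
\]
The model of~\cite{Chen20} is
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\dot x_\sigma(t)&=\big(\sigma_1\Omega_0+\sigma_2u_1(t)\Omega_1+\sigma_2u_2(t)\Omega_2\big)x_\sigma(t),\qquad \sigma\in\Sigma,\\
y(t)&=\int_\Sigma\phi(x_\sigma(t))\,\rho(\sigma)\,d\sigma .
\end{aligned}
\right.
\end{equation}
The states lie on the unit sphere $S^2$, and the input $u=(u_1,u_2)$ is integrable. The {\em observation function} $\phi:S^2\to\R$ is continuous and known. The unknown is the pair $p=(x,\rho)$, formed by the {\em initial profile} $x(\sigma):=x_\sigma(0)$ and the {\em density} $\rho$.

\subsection{Problem formulation: Modulus of observability}

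Fix a horizon $T>0$, an integer $s\ge1$, and a bound $L\ge2$.

\begin{definition}
A pair $(x,\rho)$ is {\bf admissible} if $x$ and $\rho$ are of class $C^s$ on $\Sigma$, their partial derivatives of orders $0,\dots,s$ are bounded by $L$, and $\rho\ge1/L$.
\end{definition}

For two pairs $p$ and $p'$ with outputs $y$ and $y'$, put
\[
\cD(p,p'):=\sup_u\max_{0\le t\le T}|y(t)-y'(t)|,\qquad
\cE(p,p'):=\int_\Sigma\big(|x-x'|+|\rho-\rho'|\big)\,d\sigma .
\]
The supremum runs over all integrable $u:[0,T]\to\R^2$, the class of inputs allowed in~\cite{Chen20}.

\begin{definition}
The {\bf modulus of observability} of $\phi$ is
\[
\omega_\phi(\eps):=\sup\{\cE(p,p')\mid p,\ p'\text{ admissible},\ \cD(p,p')\le\eps\}.
\]
We call $\phi$ {\bf H\"older stable} if $\omega_\phi(\eps)=O(\eps^\gamma)$ as $\eps\to0$, for some $\gamma>0$.
\end{definition}

\begin{remark}
Suppose that the outputs are known to within $\eps$. Any admissible pair consistent with the data then has error at most $\omega_\phi(2\eps)$. No estimator has worst-case error below $\omega_\phi(2\eps)/2$, because two pairs with $\cD\le2\eps$ can produce the same data.
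\end{remark}

Our question is: {\em how small can $\omega_\phi$ be made by the choice of $\phi$?}

\subsection{Main results}

For real $k\ge0$, let $C^k(S^2)$ be the usual space, understood as a H\"older space when $k$ is not an integer. Throughout, $c$ and $C$ denote positive constants that depend only on $\Sigma,T,s,L,k$, and $\phi$. Bounds on $\omega_\phi(\eps)$ are asserted for all sufficiently small $\eps>0$.

\begin{theorem}\label{thm:exponent}
Let $k\ge0$ and
\[
\gamma:=\frac{2s}{2s+2k+1}.
\]
\begin{enumerate}
\item[(1)] Every $\phi\in C^k(S^2)$ satisfies
\[
\omega_\phi(\eps)\ge c\left(\frac{\eps}{\log(1/\eps)}\right)^{\gamma}.
\]
\item[(2)] There is a function $\phi\in C^k(S^2)$, depending only on $k$, such that for every choice of $\Sigma,T,s$, and $L$,
\[
\omega_\phi(\eps)\le C\eps^{\gamma}\log^C(1/\eps).
\]
\end{enumerate}
\end{theorem}

The case $k=0$ includes every observation function permitted in~\cite{Chen20}. For unknowns of class $C^1$, for example, the best exponent is $2/3$.

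The second result concerns a given $\phi$. Let $H_n$ be the space of harmonic homogeneous polynomials of degree $n$, restricted to $S^2$. Write $\phi_n$ for the orthogonal projection of $\phi$ on $H_n$, and $\|\phi_n\|$ for its $L^2$ norm. An even function, that is, one with $\phi(-z)=\phi(z)$ for all $z$, cannot distinguish $(x,\rho)$ from $(-x,\rho)$. We therefore exclude it.

\begin{theorem}\label{thm:which}
Let $\phi$ be continuous and not even.
\begin{enumerate}
\item[(1)] We have
\[
\omega_\phi(\eps)\le C\left(\frac{\log\log(1/\eps)}{\log(1/\eps)}\right)^{s}.
\]
If $\phi$ is a polynomial, the reverse inequality holds with $c$ in place of $C$.
\item[(2)] Let $s\ge2$. Then $\phi$ is H\"older stable if and only if there is $\kappa>1$ such that
\begin{equation}\label{eq:rough}
\max_{N\le n\le N^\kappa}\|\phi_n\|\ge N^{-\kappa}\quad\text{for all large integers }N.
\end{equation}
\end{enumerate}
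\end{theorem}

\begin{remark}
No $C^\infty$ function satisfies~\eqref{eq:rough}. All our lower bounds come from two pairs with the same profile and the same total population, so they persist when these are known. They also persist when the inputs are restricted. The upper bounds use inputs of unrestricted size.
\end{remark}

{\em Organization of the paper.} Sec.~\ref{sec:notation} fixes notation. Sec.~\ref{sec:fourier} extracts Fourier data from the output, and Sec.~\ref{sec:hidden} constructs perturbations that have little effect on it. The two theorems are proved in Sec.~\ref{sec:proof}. Sec.~\ref{sec:conclusion} concludes, and the appendices prove three standard lemmas.

\section{Definitions and Notations}\label{sec:notation}

\subsection{Spherical harmonics}

We normalize area on $S^2$ to have total mass one. The inner product and norm of $L^2(S^2)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The supremum norm is $\|\cdot\|_\infty$, and $\Lip$ is the Lipschitz constant for geodesic distance. For $v\in\R^3$, the matrix $[v]$ is defined by $[v]z=v\times z$. Thus $\Omega_0=-[e_3]$.

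Let $P_n$ be the Legendre polynomial, and let $Z_n(z)\in H_n$ represent evaluation at $z\in S^2$. By the addition theorem,
\begin{equation}\label{eq:zonal}
\langle Y,Z_n(z)\rangle=Y(z)\quad(Y\in H_n),\qquad
\langle Z_n(z),Z_n(z')\rangle=(2n+1)P_n(z\cdot z').
\end{equation}
In particular, $\|Y\|_\infty\le\sqrt{2n+1}\,\|Y\|$. The component of degree $n$ of a signed measure $\mu$ is $\int Z_n\,d\mu$. Its norm is at most $\sqrt{2n+1}$ times the total variation $|\mu|$.

Rotations act by $\pi(R)Y:=Y\circ R^{-1}$, so that $\pi(R)Z_n(z)=Z_n(Rz)$. The complexifications of the $H_n$ are irreducible and pairwise inequivalent. A rotation by the angle $\alpha$ has trace $\sum_{|j|\le n}e^{ij\alpha}$ on $H_n$.

\subsection{Slices of the ensemble}

Most of the analysis is done for a fixed $\sigma_2\in J$, with constants independent of $\sigma_2$. We then write $\lambda$ for $\sigma_1$ and $\partial$ for $d/d\lambda$. For two admissible pairs, define
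\[
E:=\int_I\big(|x-x'|+|\rho-\rho'|\big)\,d\lambda,\qquad
F_n:=\rho\,Z_n(x)-\rho'Z_n(x').
\]
Thus $\cE=\int_JE\,d\sigma_2$. The function $F_n:I\to H_n$ is extended by zero to $\R$. We write $\|\cdot\|_2$ for the $L^2$ norm in $\lambda$, and $\widehat F(\xi):=\int e^{-i\xi\lambda}F(\lambda)\,d\lambda$. For a function $g$ on $\R$ and $B>0$, we set $g_B(\lambda):=Bg(B\lambda)$.

By~\eqref{eq:zonal},
\[
\|F_n(\lambda)\|^2=(2n+1)\big[(\rho-\rho')^2+2\rho\rho'(1-P_n(x\cdot x'))\big].
\]
If $n$ is odd, then $P_n<1$ on $[-1,1)$, and $P_n$ has positive derivative at $1$. Hence $1-P_n(t)\ge c_n(1-t)$ on $[-1,1]$, and
\begin{equation}\label{eq:EF}
E\le C_n\|F_n\|_2\qquad(n\text{ odd}).
\end{equation}

\subsection{Sums of independent variables}

We use Hoeffding's inequality~\cite{Hoeffding}: if $X_j$ are independent real random variables with $|X_j|\le c_j$, then
\begin{equation}\label{eq:hoeffding}
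\mathbb P\Big(\Big|\sum_j(X_j-\mathbb EX_j)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_jc_j^2}\Big).
\end{equation}

\section{Fourier data carried by the output}\label{sec:fourier}

All our upper bounds rest on the following result.

\begin{proposition}\label{prop:fourier}
Let $\phi$ be continuous, and let $p,p'$ be admissible. There is a continuous function $\Delta:J\to[0,\infty)$ with
\begin{equation}\label{eq:Delta}
\int_J\Delta\,d\sigma_2\le2\,\cD(p,p')
\end{equation}
such that, on every slice,
\begin{gather}
\sum_{n\ge1}\frac{\|\phi_n\|^2}{(2n+1)^2}\sum_{|j|\le n}\|\widehat F_n(j\tau)\|^2\le\Delta^2\qquad(|\tau|\le T),\label{eq:point}\\
\sum_{n\ge1}\frac{\|\phi_n\|^2}{n^2}\int_{|\xi|\le nT/2}\|\widehat F_n(\xi)\|^2\,d\xi\le12\,T\Delta^2.\label{eq:cone}
\end{gather}
\end{proposition}

To prove it, we first show that the slices can be manipulated independently of each other. We then average over rotations within each slice.

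\subsection{Rotations that depend on the {\em rf} parameter}

Let $U_\sigma(t)\in\SO$ be the propagator of~\eqref{eq:system}, so that $x_\sigma(t)=U_\sigma(t)x(\sigma)$. For $\tau>0$, let $\cR_\tau$ be the closure in $L^1(\Sigma)$ of the set of maps $\sigma\mapsto U_\sigma(\tau)$, as $u$ varies. Concatenation of inputs gives $\cR_\tau\cR_{\tau'}\subseteq\cR_{\tau+\tau'}$.

The next lemma is a form of the controllability result of~\cite{LK06,LK09}. Appendix~\ref{app:dense} contains a proof.

\begin{lemma}\label{lem:dense}
Every step function $J\to\SO$ is an $L^1$ limit of finite products of maps $\sigma_2\mapsto e^{a\sigma_2\Omega_i}$, with $a\in\R$ and $i\in\{1,2\}$.
\end{lemma}

\begin{lemma}\label{lem:echo}
Let $R:J\to\SO$, $v:J\to S^2$, and $\tau:J\to[-T,T]$ be step functions. Then the map $\sigma\mapsto R(\sigma_2)e^{\sigma_1\tau(\sigma_2)[v(\sigma_2)]}$ belongs to $\cR_T$.
\end{lemma}

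\begin{proof}
A pulse of height $a/\delta$ and duration $\delta$ in channel $i$ has a propagator that tends uniformly to $e^{a\sigma_2\Omega_i}$ as $\delta\to0$. Place finitely many such pulses at the two ends of $[0,t]$, with $u=0$ in between. By Lemma~\ref{lem:dense},
\[
Q(\sigma_2)\,e^{t\sigma_1\Omega_0}\,Q'(\sigma_2)\in\cR_t
\]
for all step functions $Q,Q':J\to\SO$. In particular, $\cR_{T/m}$ contains $e^{\pm(T/m)\sigma_1[v(\sigma_2)]}$, where the sign is any step function of $\sigma_2$. Multiply $m$ such factors, choosing the signs so that their sum, times $T/m$, is within $T/m$ of $\tau(\sigma_2)$. Absorb $R$ into the leftmost factor and let $m\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fourier}}

For $R\in\SO$, $v\in S^2$, and $|\tau|\le T$, put
\[
D(\sigma_2;R,v,\tau):=\int_I\Big(\rho\,\phi(Re^{\lambda\tau[v]}x)-\rho'\phi(Re^{\lambda\tau[v]}x')\Big)\,d\lambda .
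\]
Define $\Delta(\sigma_2):=\max D-\min D$, with the extrema taken over $(R,v,\tau)$. By Lemma~\ref{lem:echo} and the continuity of $\phi$, we have $|\int_JD\,d\sigma_2|\le\cD$ whenever $R,v,\tau$ are step functions of $\sigma_2$. Since $D$ is uniformly continuous, such step functions approach its maximum, or its minimum, uniformly in $\sigma_2$. This proves~\eqref{eq:Delta}.

Now fix $\sigma_2$, and let
\[
V_n(v,\tau):=\int_I\pi(e^{\lambda\tau[v]})F_n(\lambda)\,d\lambda .
\]
As a function of $R$, we have $D=\sum_n\langle\phi_n,\pi(R)V_n\rangle$. The series converges in $L^2(\SO)$, because Minkowski's inequality shows that $\phi\mapsto D$ is bounded from $L^2(S^2)$ to $L^2(\SO)$. The variance of $D$ under Haar measure is at most $\Delta^2$. Schur's orthogonality relations therefore give
\begin{equation}\label{eq:variance}
\sum_{n\ge1}\frac{\|\phi_n\|^2\,\|V_n(v,\tau)\|^2}{2n+1}\le\Delta^2 .
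\end{equation}

The operator $\int_{S^2}\pi(e^{\alpha[v]})\,dv$ commutes with all rotations. On $H_n$ it is therefore a scalar, and taking traces shows that the scalar is $(2n+1)^{-1}\sum_{|j|\le n}e^{ij\alpha}$. Hence
\begin{align*}
\int_{S^2}\|V_n(v,\tau)\|^2dv
&=\frac1{2n+1}\sum_{|j|\le n}\iint e^{ij\tau(\lambda'-\lambda)}\langle F_n(\lambda),F_n(\lambda')\rangle\,d\lambda\,d\lambda'\\
&=\frac1{2n+1}\sum_{|j|\le n}\|\widehat F_n(j\tau)\|^2 .
\end{align*}
Averaging~\eqref{eq:variance} over $v$ proves~\eqref{eq:point}.

Finally, average~\eqref{eq:point} over $\tau\in[-T,T]$. At least $n+1$ integers $j$ satisfy $n/2\le|j|\le n$, and for each of them
\[
\frac1{2T}\int_{-T}^T\|\widehat F_n(j\tau)\|^2d\tau\ge\frac1{2nT}\int_{|\xi|\le nT/2}\|\widehat F_n(\xi)\|^2d\xi .
\]
Since $(n+1)/(2n(2n+1)^2)\ge1/(12n^2)$, we obtain~\eqref{eq:cone}. \qed

\section{Perturbations hidden from the output}\label{sec:hidden}

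For the lower bounds we use pairs that depend only on $\lambda$. Let $\cU$ be the set of all maps
\[
I\to\SO,\qquad\lambda\mapsto U_{(\lambda,\sigma_2)}(t),
\]
as $u$, $t\in[0,T]$, and $\sigma_2\in J$ vary. We equip $\cU$ with the uniform distance in the operator norm.

Fix a nonzero smooth function $\chi$, supported in $(0,1)$, with $|\chi|\le1$ and orthogonal to all polynomials of degree at most $k$. When no $k$ is specified, take $k=0$. Divide $I$ into $2m$ equal cells, and let $\chi_j$ be the copy of $\chi$ on the $j$th cell, obtained by an affine change of variable. A {\em pattern of size $m$} is a function
\[
\eta=\sum_{j=1}^{2m}\alpha_j\chi_j,\qquad|\alpha_j|\le1,
\]
in which at least $m$ coefficients equal $\pm1$.

Call $x:I\to S^2$ a {\em test profile} if it is of class $C^s$ and its derivatives of orders $1,\dots,s$ are bounded by $1$. For a small constant $c_0$, the pairs $p=(x,1)$ and $p'=(x,1+c_0m^{-s}\eta)$ are then admissible, and
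\begin{equation}\label{eq:test}
\cE(p,p')\ge cm^{-s},\qquad
\cD(p,p')\le Cm^{-s}\sup_{U\in\cU}\Big|\int_I\eta\,\phi(Ux)\,d\lambda\Big| .
\end{equation}

The main result of this section says that a single test profile can average out the fine structure of an observation function, for all inputs at once.

\begin{proposition}\label{prop:profile}
There are $\beta,C>0$, depending only on $I,T,s$, and $\chi$, with the following property. Let $\delta>0$, and let $\psi:S^2\to[-1,1]$ be a continuous function such that
\begin{equation}\label{eq:weak}
|\langle\psi,h\rangle|\le\delta\Lip(h)\quad\text{for every Lipschitz function }h.
\end{equation}
Then there is a test profile $x$ such that
\[
\Big|\int_I\eta\,\psi(Ux)\,d\lambda\Big|\le Cm\,\delta^\beta
\]
for every $U\in\cU$, every $m\ge1$, and every pattern $\eta$ of size $m$.
\end{proposition}

The bound does not involve the modulus of continuity of $\psi$. This is what allows us to treat $k=0$.

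\subsection{Propagators and patterns}

Suppose that $f$ is entire and $|f(\lambda)|\le e^{\tau|\operatorname{Im}\lambda|}$, with $\tau>0$. By Cauchy's estimate, its $j$th Taylor coefficient at the midpoint of $I$ is at most $(e\tau/j)^j$ for $j\ge1$. Its Taylor polynomial $\tilde f$ of degree $m-1$ therefore satisfies
\begin{equation}\label{eq:taylor}
\max_I|f-\tilde f|\le\big(e\tau|I|/m\big)^m\qquad\text{for }m\ge e\tau|I| .
\end{equation}

\begin{lemma}\label{lem:entropy}
Every $U\in\cU$ extends to an entire function with $|U(\lambda)|\le e^{T|\operatorname{Im}\lambda|}$. The set $\cU$ is bounded in $C^j(I)$ for each $j$. For $0<\delta\le1/2$, it contains a $\delta$-net with at most $\exp(C\log^2(1/\delta))$ elements.
\end{lemma}

\begin{proof}
The solution $z(t)$ of the linear equation in~\eqref{eq:system} is entire in $\lambda$. Its coefficient matrix is skew-Hermitian apart from the term $i(\operatorname{Im}\lambda)\Omega_0$. Thus $\frac{d}{dt}|z|^2\le2|\operatorname{Im}\lambda|\,|z|^2$, whatever the input. This gives the growth bound, and Cauchy's estimate gives the bounds in $C^j(I)$. By~\eqref{eq:taylor}, $U$ is determined to within $\delta/2$ by $O(\log(1/\delta))$ bounded Taylor coefficients, each rounded to accuracy $\delta^C$. Choose one element of $\cU$ for each list of rounded coefficients that occurs.
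\end{proof}

\begin{lemma}\label{lem:pattern}
For every space of real continuous functions on $I$ of dimension at most $m$, there is a pattern of size $m$ orthogonal to that space.
\end{lemma}

\begin{proof}
The orthogonality conditions are at most $m$ homogeneous linear equations for $\alpha\in[-1,1]^{2m}$. Take an extreme point of the resulting polytope. If more than $m$ of its coordinates lay in $(-1,1)$, it could be moved in both directions along a nonzero solution supported on those coordinates. So at least $m$ coordinates equal $\pm1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:profile}}

We may assume that $\delta$ is small, since otherwise the bound is trivial. A pattern vanishes at the ends of $I$ and satisfies $\int|\partial\eta|\le Cm$. After integration by parts, it suffices to find a test profile for which
\[
X(U):=\int_{I'}\psi(U(\lambda)x(\lambda))\,d\lambda
\]
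is $O(\delta^\beta)$, uniformly over $U\in\cU$ and over intervals $I'\subseteq I$.

{\em Step 1: A random profile.} For each level $r\ge1$, divide $I$ into $2^r$ equal cells. Let $\zeta_r:I\to\R^2$ be constant on each cell. Choose all these values independently, over all cells and levels, from a fixed smooth probability density supported in the unit disc. Put
\[
w_r(\lambda):=c_12^{-r(s+1)}\sin^{2s+2}\!\Big(\frac{2^r\pi(\lambda-a_1)}{|I|}\Big),\qquad
\zeta:=\sum_{r\ge1}w_r\zeta_r,\qquad
x:=\big(\zeta,\sqrt{1-|\zeta|^2}\,\big).
\]
The function $w_r\zeta_r$ is of class $C^s$, with norm at most $Cc_12^{-r}$. For a small constant $c_1$, every realization has $|\zeta|\le1/2$ and gives a test profile.

{\em Step 2: Averaging over one level.} Let $\mathbb E_r$ denote expectation over level $r$, with all other levels fixed. If $w_r(\lambda)>0$, the conditional law of $x(\lambda)$ has a density $h$ on $S^2$ with $\Lip(h)\le Cw_r(\lambda)^{-3}$, and
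\[
\mathbb E_r\,\psi(U(\lambda)x(\lambda))=\langle\psi,\,h\circ U(\lambda)^{-1}\rangle .
\]
Outside a subset of $I$ of measure $C2^{-r}$, the sine in the definition of $w_r$ has modulus at least $2^{-r}$. There $\Lip(h)\le C2^{9(s+1)r}$. Set $\delta_r:=2^{-(9s+10)r}$. We use~\eqref{eq:weak} and $|\psi|\le1$, and bound the integrand trivially on the exceptional set. This gives
\begin{align}
|\mathbb E_rX(U)|&\le C2^{-r}&&\text{if }\delta\le\delta_r,\label{eq:mean}\\
|\mathbb E_rX(U)-\mathbb E_rX(U')|&\le C2^{-r}&&\text{if }\|U-U'\|_\infty\le2\delta_r.\label{eq:increment}
\end{align}
Given the other levels, $X(U)$ is a sum of at most $2^r$ independent terms, each bounded by $|I|2^{-r}$. By~\eqref{eq:hoeffding}, for fixed $U$ and $I'$, the inequality
\begin{equation}\label{eq:deviation}
|X(U)-\mathbb E_rX(U)|\le2^{-r/4}
\end{equation}
fails with probability at most $2\exp(-c2^{r/2})$.

{\em Step 3: Passing to all inputs.} Let $r_0$ be the largest integer with $\delta\le\delta_{r_0}$. By Lemma~\ref{lem:entropy}, $\cU$ contains a $\delta_r$-net $\cN_r$ with at most $e^{Cr^2}$ elements. Since $r_0$ is large,
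\[
\sum_{r\ge r_0}4^{r_0}\,|\cN_r\cup\cN_{r+1}|\cdot2\exp(-c2^{r/2})<1 .
\]
We can thus fix a realization for which~\eqref{eq:deviation} holds for all $r\ge r_0$, all $U\in\cN_r\cup\cN_{r+1}$, and all intervals $I'$ that are unions of cells of level $r_0$.

Given $U\in\cU$, choose $U_r\in\cN_r$ within distance $\delta_r$ of $U$. For these intervals, \eqref{eq:mean}--\eqref{eq:deviation} give
\[
|X(U_{r_0})|\le C2^{-r_0/4},\qquad|X(U_{r+1})-X(U_r)|\le C2^{-r/4}\quad(r\ge r_0).
\]
Since $\psi$ is continuous, $X(U_r)\to X(U)$. Hence $|X(U)|\le C2^{-r_0/4}$. Passing to an arbitrary interval adds at most $2|I|2^{-r_0}$. The proposition follows with $\beta=1/(36s+40)$. \qed

\section{Analysis and Proofs of Theorems~\ref{thm:exponent} and~\ref{thm:which}}\label{sec:proof}

We first convert the Fourier data of Prop.~\ref{prop:fourier} into error bounds. Prop.~\ref{prop:all} uses all harmonics of high degree, and Prop.~\ref{prop:one} uses one harmonic at a time. The theorems are proved in Subsections~\ref{ssec:thm1} and~\ref{ssec:thm2}.

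\subsection{Estimation from all harmonics of high degree}

\begin{proposition}\label{prop:all}
Let $k\ge0$, and let $\phi$ be a continuous function such that
\begin{equation}\label{eq:spectrum}
\|\phi_n\|\ge c\,n^{-k-1/2}\log^{-2}(2n)\qquad\text{for all }n\ge1 .
\end{equation}
Then $\omega_\phi(\eps)\le C\eps^{2s/(2s+2k+1)}\log^C(1/\eps)$.
\end{proposition}

\begin{example}
The distance to the north pole has the expansion
\[
|z-e_3|=\frac43-\sum_{n\ge1}\frac{4}{(2n-1)(2n+3)}P_n(z_3).
\]
It satisfies~\eqref{eq:spectrum} with $k=2$. This explicit observation function is therefore H\"older stable on every horizon, with any exponent below $2s/(2s+5)$.
\end{example}

Fix a real even Schwartz function $g$ such that $0\le\widehat g\le1$, $\widehat g=1$ on $[-1/2,1/2]$, $\widehat g=0$ outside $[-1,1]$, and $|g(\lambda)|\le Ce^{-c\sqrt{|\lambda|}}$. It is enough to take for $\widehat g$ an even cutoff function of Gevrey class $2$. The following lemma is proved in Appendix~\ref{app:filter}.

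\begin{lemma}\label{lem:filter}
For all large $B$, we have $\|F_1\|_2\le2\|g_B*F_1\|_2+CB^{-s}$.
\end{lemma}

\begin{proof}[Proof of Prop.~\ref{prop:all}]
Fix a slice and a large integer $N$. Put
\[
B:=NT/2,\qquad K:=\log^3N,\qquad\theta:=c_2/(NK),
\]
where $c_2$ is a small constant chosen below.

{\em Step 1: Localization to short curves.} For $\lambda\in\R$, define a signed measure on $S^2$ by
\[
\mu_\lambda:=\int_Ig_B(\lambda-\lambda')\big(\rho(\lambda')\delta_{x(\lambda')}-\rho'(\lambda')\delta_{x'(\lambda')}\big)\,d\lambda',
\]
where $\delta_z$ is the unit mass at $z$. Its component of degree $n$ is $(g_B*F_n)(\lambda)$. Write $\mu_\lambda=\mu^{\rm near}_\lambda+\mu^{\rm far}_\lambda$, where the first term comes from $|\lambda-\lambda'|\le K/B$. The measure $\mu^{\rm near}_\lambda$ is carried by two curves, each of length at most $2LK/B$. By Young's inequality, the total variation $r(\lambda):=|\mu^{\rm far}_\lambda|$ satisfies
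\begin{equation}\label{eq:tail}
\|r\|_2\le C\int_{|\lambda|>K}|g|\le C\exp(-c\log^{3/2}N).
\end{equation}

{\em Step 2: Smoothing.} Fix an integer $q>2k+3$. Let $A$ be the $q$th power of the operator that averages over circles of geodesic radius $\theta$. It enlarges supports by at most $q\theta$, and it acts on $H_n$ as multiplication by $A_n:=P_n(\cos\theta)^q$. Bernstein's inequality $P_n(\cos\theta)^2\le2/(\pi n\sin\theta)$ \cite[Theorem~7.3.3]{Szego} gives
\begin{equation}\label{eq:multiplier}
A_n^2\le\min\{1,(n\theta)^{-q}\}\qquad(n\ge1).
\end{equation}
Hence $\sum_n(2n+1)A_n^2\le C\theta^{-2}$. So $A$ sends each signed measure $\mu$ to an $L^2$ function, with $\|A\mu\|\le C\theta^{-1}|\mu|$.

{\em Step 3: An uncertainty principle.} The function $f:=A\mu^{\rm near}_\lambda$ vanishes outside the $q\theta$-neighborhood $W$ of the two curves. This set has area $|W|\le C\theta(K/N+\theta)$. Choose $c_2$ so that $(N+1)^2|W|\le1/2$. For every $n\ge0$,
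\[
\|f_n\|^2\le(2n+1)\Big(\int_{S^2}|f|\Big)^2\le(2n+1)\,|W|\,\|f\|^2 .
\]
Summing over $n\le N$ shows that these degrees carry at most half of $\|f\|^2$. The case $n=1$ then yields
\[
\|f_1\|^2\le3N^{-2}\sum_{n>N}\|f_n\|^2 .
\]
Restore the far part, and note that $A_1\ge1/2$ for large $N$. We get
\[
\|(g_B*F_1)(\lambda)\|^2\le CN^{-2}\sum_{n>N}A_n^2\,\|(g_B*F_n)(\lambda)\|^2+C\theta^{-2}r(\lambda)^2 .
\]

{\em Step 4: Use of the data.} Integrate in $\lambda$. For $n>N$, the Fourier transform of $g_B$ is supported in $[-nT/2,nT/2]$. Plancherel's theorem, \eqref{eq:cone}, and~\eqref{eq:tail} therefore give
\[
\|g_B*F_1\|_2^2\le CN^{-2}\Delta^2\sup_{n\ge1}\frac{n^2A_n^2}{\|\phi_n\|^2}+CN^{-2s}.
\]
By~\eqref{eq:spectrum} and~\eqref{eq:multiplier}, the supremum is at most $C\theta^{-2k-3}\log^4(1/\theta)$. With Lemma~\ref{lem:filter} and~\eqref{eq:EF}, we obtain
\[
E\le CN^{k+1/2}(\log N)^C\Delta+CN^{-s}.
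\]
Integrate over $J$, apply~\eqref{eq:Delta}, and take $N=\lceil\eps^{-2/(2s+2k+1)}\rceil$.
\end{proof}

\subsection{Estimation from one harmonic}

\begin{proposition}\label{prop:one}
Let $\phi$ be continuous and not even. There is $N_0$ such that the following hold for any two admissible pairs and on every slice.
\begin{enumerate}
\item[(1)] For every integer $N\ge N_0$, we have $E\le(CN)^{N/2}\Delta^{1/2}+CN^{-s}$.
\item[(2)] Let $s\ge2$. If $n\ge N_0$, $\phi_n\neq0$, and $\Delta\le n^{-2}\|\phi_n\|$, then $E\le Cn^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Fix an odd $n$ with $\phi_n\ne0$. The term $j=1$ in~\eqref{eq:point} shows that $\|\widehat F_n(\xi)\|\le C\Delta$ for $|\xi|\le T$.

Let $S(\lambda):=(N/T)\sin(T\lambda/N)$. For large $N$ we have $\partial S\ge1/2$ on $I$, and $S$ is bounded in $C^s(I)$ uniformly in $N$. Thus $F_n\circ S^{-1}$ is uniformly bounded in $C^s(S(I))$. Jackson's theorem provides an $H_n$-valued polynomial $Q$ of degree at most $N$ with
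\[
\max_I\|F_n-Q\circ S\|\le CN^{-s}.
\]
The polynomial $Q$ is bounded on $S(I)$, an interval of length at least $|I|/2$ inside a fixed bounded set. Its coefficients are therefore at most $C^N$. Expanding the powers of the sine gives
\[
Q(S(\lambda))=\sum_{|j|\le N}Y_je^{ijT\lambda/N},\qquad\sum_j\|Y_j\|\le(CN)^N .
\]
All these frequencies lie in $[-T,T]$. Pairing with $F_n$, we find
\[
\|F_n\|_2^2\le(CN)^N\Delta+CN^{-s}\|F_n\|_2 .
\]
The claim follows from~\eqref{eq:EF}.

(2) Fix a Schwartz function $h\ge0$ with $\int h=1$ and with $\widehat h$ supported in $[-1,1]$. Put $B:=nT/4$. Let $\lambda_0\in I$ be at distance at least $n^{-1/2}$ from the ends of $I$, and write $z:=x(\lambda_0)$ and $z':=x'(\lambda_0)$. Choose a unit vector $v\perp z$ such that $a:=v\cdot\partial x(\lambda_0)$ satisfies $|a|\le T/4$. The vectors $v$ with this property include an arc of length $\min\{1,T/(2L)\}$. Define
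\[
Y(w):=(w\cdot z+i\,w\cdot v)^n,\qquad G(\lambda):=h_B(\lambda-\lambda_0)\,e^{-ina(\lambda-\lambda_0)} .
\]
The polynomial $Y$ is harmonic, and $|Y|\le1$ on $S^2$. The Fourier transform of $G$ is supported in $[-nT/2,nT/2]$, and $\|G\|_2\le C\sqrt n$. By Plancherel's theorem and~\eqref{eq:cone},
\begin{equation}\label{eq:beam}
\Big|\int_IG\,\big(\rho Y(x)-\rho'Y(x')\big)\,d\lambda\Big|\le\frac{Cn^{3/2}\Delta}{\|\phi_n\|}\le Cn^{-1/2}.
\end{equation}

Since $s\ge2$, the numbers $x(\lambda)\cdot(z+iv)$ and $e^{ia(\lambda-\lambda_0)}$ differ by $O((\lambda-\lambda_0)^2)$. Both have modulus at most $1$, so their $n$th powers differ by $O(n(\lambda-\lambda_0)^2)$. It follows that
\[
\int_IG\rho Y(x)\,d\lambda=\rho(\lambda_0)+O(1/n).
\]
For the other pair, put $b:=z\times v$. On $S^2$ we have $|Y(w)|=(1-(w\cdot b)^2)^{n/2}\le e^{-n(w\cdot b)^2/2}$, and the last function has Lipschitz constant at most $\sqrt n$. So~\eqref{eq:beam} implies
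\begin{equation}\label{eq:compare}
\rho(\lambda_0)\le\rho'(\lambda_0)\,e^{-n(z'\cdot b)^2/2}+Cn^{-1/2}.
\end{equation}

This inequality, and the one with the pairs exchanged, give $|\rho(\lambda_0)-\rho'(\lambda_0)|\le Cn^{-1/2}$. Both densities lie in $[1/L,L]$, so for large $n$, \eqref{eq:compare} also gives $|z'\cdot b|\le Cn^{-1/2}$. As $v$ varies, $b$ covers an arc of fixed length in the unit circle orthogonal to $z$. Hence $z'=\pm z+O(n^{-1/2})$.

Both conclusions extend to all $\lambda_0\in I$, because the pairs are uniformly Lipschitz. By continuity, the sign is the same throughout $I$. The minus sign would give $E\ge|I|$. But $\Delta\le n^{-2}\|\phi\|$, so item~(1), with a large fixed $N$, gives $E<|I|$ for all large $n$. The sign is therefore plus, and $E\le Cn^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}\label{ssec:thm1}

We need one more fact, which is proved in Appendix~\ref{app:series}.

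\begin{lemma}\label{lem:series}
For every $k\ge0$, there is $\phi\in C^k(S^2)$ that satisfies~\eqref{eq:spectrum}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Item~(2) follows from Lemma~\ref{lem:series} and Prop.~\ref{prop:all}.

For item~(1), rescale $\phi$ so that $|\phi|\le1/2$, and let $m$ be a large integer. We choose a function $\tilde\phi$ and a test profile $x$ as follows.

If $k>0$, let $\tilde\phi:=\phi$ and $x\equiv e_3$.

If $k=0$, let $\delta:=m^{-2/\beta}$, and let $\tilde\phi(z)$ be the average of $\phi$ over the cap of radius $\delta$ about $z$. Then $\Lip(\tilde\phi)\le C/\delta$. Averaging over caps is self-adjoint, and it changes a Lipschitz function $h$ by at most $\delta\Lip(h)$. So $\psi:=\phi-\tilde\phi$ satisfies~\eqref{eq:weak}. Let $x$ be the profile given by Prop.~\ref{prop:profile}. For every pattern $\eta$ of size $m$,
\begin{equation}\label{eq:fine}
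\sup_{U\in\cU}\Big|\int_I\eta\,(\phi-\tilde\phi)(Ux)\,d\lambda\Big|\le C/m .
\end{equation}

In both cases, the numbers $M_j(U):=\int_I\chi_j\,\tilde\phi(Ux)\,d\lambda$ satisfy
\[
|M_j(U)|\le Cm^{-k-1}.
\]
For $k=0$ this holds because $\tilde\phi$ is bounded. For $k>0$, Lemma~\ref{lem:entropy} shows that $\phi(Ue_3)$ is bounded in $C^k(I)$, uniformly in $U$. On each cell it is thus within $Cm^{-k}$ of a polynomial of degree at most $k$, and $\chi_j$ is orthogonal to that polynomial.

The function $\tilde\phi$ is either a fixed H\"older function, or has Lipschitz constant at most a fixed power of $m$. Hence there is a constant $C_1$ such that
\[
\sum_j|M_j(U)-M_j(U')|\le m^{-k-1/2}\qquad\text{if }\|U-U'\|_\infty\le m^{-C_1}.
\]
By Lemma~\ref{lem:entropy}, $\cU$ contains an $m^{-C_1}$-net with at most $\exp(C\log^2m)$ elements. Take independent uniform signs $\alpha_j$. By~\eqref{eq:hoeffding}, for each $U$ in the net,
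\[
\mathbb P\Big(\Big|\sum_j\alpha_jM_j(U)\Big|>C_2m^{-k-1/2}\log m\Big)\le2\exp(-cC_2^2\log^2m).
\]
For a large constant $C_2$, some choice of signs avoids all these events. Let $\eta$ be the corresponding pattern. Using~\eqref{eq:fine} when $k=0$, we get
\[
\sup_{U\in\cU}\Big|\int_I\eta\,\phi(Ux)\,d\lambda\Big|\le Cm^{-k-1/2}\log m .
\]
By~\eqref{eq:test}, there are admissible pairs with $\cE\ge cm^{-s}$ and $\cD\le Cm^{-s-k-1/2}\log m$. Take
\[
m=\Big\lceil C_3\big(\eps^{-1}\log(1/\eps)\big)^{2/(2s+2k+1)}\Big\rceil
\]
with $C_3$ large. Then $\cD\le\eps$, and item~(1) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:which}}\label{ssec:thm2}

\begin{proof}[Proof of item (1)]
Put $\Lambda:=\log(1/\eps)/\log\log(1/\eps)$. Suppose that $\cD\le\eps$, and integrate Prop.~\ref{prop:one}(1) over $J$. The Cauchy--Schwarz inequality and~\eqref{eq:Delta} give
\[
\cE\le(CN)^{N/2}\eps^{1/2}+CN^{-s}.
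\]
For $N=\lfloor\Lambda/2\rfloor$ and small $\eps$, the first term is at most $\eps^{1/4}$. This proves the upper bound.

Now let $\phi$ be a polynomial of degree $n\ge1$, and take $x\equiv e_3$. By Lemma~\ref{lem:entropy}, $\phi(U(\lambda)e_3)$ is entire and bounded by $Ce^{nT|\operatorname{Im}\lambda|}$. By Lemma~\ref{lem:pattern}, there is a pattern of size $m$ orthogonal to all polynomials of degree less than $m$. For large $m$, \eqref{eq:test} and~\eqref{eq:taylor} give $\cD\le(C/m)^m$ and $\cE\ge cm^{-s}$. The choice $m=\lceil2\Lambda\rceil$ proves the lower bound.
\end{proof}

\begin{proof}[Proof of item (2)]
Suppose that~\eqref{eq:rough} holds. On a slice where $\Delta$ is small and positive, let $N:=\lfloor\Delta^{-1/(3\kappa)}\rfloor$. Choose $n\in[N,N^\kappa]$ with $\|\phi_n\|\ge N^{-\kappa}$. Then $\Delta\le N^{-3\kappa}\le n^{-2}\|\phi_n\|$, so Prop.~\ref{prop:one}(2) gives
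\[
E\le C\Delta^{1/(6\kappa)} .
\]
This bound also holds when $\Delta=0$, by Prop.~\ref{prop:one}(1), and when $\Delta$ is not small, since $E$ is bounded. Jensen's inequality and~\eqref{eq:Delta} show that $\phi$ is H\"older stable.

Conversely, suppose that~\eqref{eq:rough} fails for every $\kappa>1$. Fix a large multiple $\kappa$ of $4$. There are arbitrarily large $N$ such that $\|\phi_n\|<N^{-\kappa}$ for $N\le n\le N^\kappa$. For such an $N$, put $M:=N^{\kappa/4}$, and split
\[
\phi=\phi^{\rm lo}+\phi^{\rm mid}+\phi^{\rm hi}
\]
according to the ranges $n<N$, $N\le n<M$, and $n\ge M$. By~\eqref{eq:zonal},
\[
\|\phi^{\rm lo}\|_\infty\le\sum_{n<N}\|\phi_n\|_\infty\le CN,\qquad
\|\phi^{\rm mid}\|_\infty\le M^2N^{-\kappa}=N^{-\kappa/2}.
\]
Hence $\phi^{\rm hi}$ is continuous and $\|\phi^{\rm hi}\|_\infty\le CN$.

We choose the profile to suppress $\phi^{\rm hi}$. A Lipschitz function $h$ satisfies
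\[
\sum_nn(n+1)\|h_n\|^2=\|\nabla h\|^2\le\Lip(h)^2,
\]
so $|\langle\phi^{\rm hi},h\rangle|\le\|\phi\|\Lip(h)/M$. Prop.~\ref{prop:profile} therefore applies to $\phi^{\rm hi}/(CN)$ with $\delta=1/M$. It gives a test profile $x$ such that
\[
\Big|\int_I\eta\,\phi^{\rm hi}(Ux)\,d\lambda\Big|\le CN^{6-\beta\kappa/4}
\]
for all $U\in\cU$ and all patterns $\eta$ of size $N^5$.

We then choose the pattern to suppress $\phi^{\rm lo}$. Regard $\phi^{\rm lo}$ as a harmonic polynomial on $\R^3$. By homogeneity of its components, it is bounded by $CN3^N$ on the ball of radius $3$. Its gradient is thus bounded by $CN3^N$ on the ball of radius $2$. Let $\tilde U$ be the Taylor polynomial of $U$ of degree $N-1$. By~\eqref{eq:taylor},
\[
|\phi^{\rm lo}(Ux)-\phi^{\rm lo}(\tilde Ux)|\le(C/N)^N\qquad\text{on }I .
\]
For every $U$, the function $\phi^{\rm lo}(\tilde Ux)$ lies in the span of the $N^5$ functions
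\[
\lambda^j\,x_1(\lambda)^{i_1}x_2(\lambda)^{i_2}x_3(\lambda)^{i_3},\qquad0\le j<N^2,\quad0\le i_1,i_2,i_3<N .
\]
By Lemma~\ref{lem:pattern}, some pattern of size $N^5$ is orthogonal to this span. With that pattern, \eqref{eq:test} gives admissible pairs with
\[
\cE\ge cN^{-5s},\qquad\cD\le(C/N)^N+CN^{-\kappa/2}+CN^{6-\beta\kappa/4}.
\]
Given $\gamma>0$, take $\kappa$ large enough and let $N\to\infty$. Then $\cD\to0$ and $\cD^\gamma/\cE\to0$. So $\phi$ is not H\"older stable.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have studied the stability of ensemble observability on a fixed horizon, with unrestricted integrable inputs and with unknowns bounded in $C^s$, the density being bounded below. Among continuous observation functions that are not even, polynomials have the slowest possible rate. The best possible exponent is $2s/(2s+1)$, for every horizon. Two facts account for this exponent:
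\begin{enumerate}
\item[(1)] Harmonics of high degree resolve short intervals of Larmor frequencies. The states in such an interval occupy a thin set, so the harmonics of high degree also control the first harmonic, which contains the profile and the density.
\item[(2)] On a slice, all inputs together produce at most $\exp(C\log^2(1/\delta))$ propagators at accuracy $\delta$. A density perturbation with random signs therefore undergoes square-root cancellation for all of them, once the profile is suitably chosen.
\end{enumerate}
We have not determined the exact logarithmic factor in Theorem~\ref{thm:exponent}, the optimal exponent under a bound on the inputs, or whether~\eqref{eq:rough} is sufficient when $s=1$.

\appendix

\section{Proof of Lemma~\ref{lem:dense}}\label{app:dense}

Let $\mathcal G$ be the uniform closure of the group formed by the products in the statement. Let $\mathfrak h$ be the set of continuous $X:J\to\mathfrak{so}(3)$ such that $e^{aX}\in\mathcal G$ for all $a\in\R$. The Lie product formula and the commutator formula converge uniformly on bounded sets of matrices, so $\mathfrak h$ is a closed Lie algebra.

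We have $[\Omega_1,[\Omega_1,\Omega_2]]=-\Omega_2$ and $[\Omega_2,[\Omega_2,\Omega_1]]=-\Omega_1$. Hence $\mathfrak h$ contains $\sigma_2^{2j+1}\Omega_i$ for all $j\ge0$ and $i\in\{1,2\}$. Since $a_2>0$, odd polynomials are dense in $C^0(J)$. So $\mathfrak h$ contains $f\Omega_1$ and $f\Omega_2$ for every continuous $f$, and one more bracket gives $f\Omega_0$. Thus $e^X\in\mathcal G$ for every continuous $X$.

A step function with values in $\SO$ is the exponential of a step function with values in $\mathfrak{so}(3)$. The latter is an almost everywhere limit of continuous functions, and dominated convergence completes the proof. \qed

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Write $F:=F_1$, and take its derivatives on $I$ only. Integration by parts shows that $i\xi\widehat F(\xi)$ is the Fourier transform of $\mathbf 1_I\partial F$ plus two boundary terms. The multiplier $1-\widehat g(\xi/B)$ is bounded by $1$ and vanishes for $|\xi|\le B/2$. Therefore
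\[
\|F-g_B*F\|_2\le C\big(B^{-1}\|\partial F\|_2+B^{-1/2}\max_I\|F\|\big).
\]
For $0<\ell\le|I|$, divide $I$ into intervals with lengths in $[\ell/2,\ell]$. The Sobolev inequalities on the unit interval, rescaled to each piece, give
\[
\ell\,\|\partial F\|_2+\ell^{1/2}\max_I\|F\|\le C\big(\|F\|_2+\ell^s\|\partial^sF\|_2\big).
\]
Take $\ell=M/B$ with $M\ge1$. Since $\partial^sF$ is bounded by admissibility,
\[
\|F-g_B*F\|_2\le CM^{-1/2}\big(\|F\|_2+(M/B)^s\big).
\]
Fix $M$ so that $CM^{-1/2}\le1/2$. The lemma follows for $B\ge M/|I|$. \qed

\section{Proof of Lemma~\ref{lem:series}}\label{app:series}

Let $Y_{n,l}$, $|l|\le n$, be a real orthonormal basis of $H_n$. For $j\ge1$ and independent uniform signs $\alpha_{n,l}$, put
\[
\Phi_j:=\sum_{2^{j-1}\le n<2^j}\frac1{\sqrt{2n+1}}\sum_{|l|\le n}\alpha_{n,l}Y_{n,l}.
\]
By~\eqref{eq:zonal}, $\sum_lY_{n,l}(z)^2=2n+1$. So~\eqref{eq:hoeffding} gives, for every $z\in S^2$,
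\[
\mathbb P\big(|\Phi_j(z)|>M\sqrt{j2^j}\,\big)\le2e^{-M^2j}.
\]
Along each orbit of rotation about a fixed axis, $\Phi_j$ is a trigonometric polynomial of degree less than $2^j$. By Bernstein's inequality for trigonometric polynomials, differentiation in the rotation angle multiplies its supremum norm by at most $2^j$. This differentiation preserves each $H_n$, so the estimate can be iterated. Interpolating when $k$ is not an integer, we get
\[
\Lip(\Phi_j)\le2^j\|\Phi_j\|_\infty,\qquad\|\Phi_j\|_{C^k}\le C2^{jk}\|\Phi_j\|_\infty .
\]
The first bound shows that $\|\Phi_j\|_\infty$ is at most twice the maximum of $|\Phi_j|$ on a $2^{-j-1}$-net of $S^2$. There is such a net with at most $C4^j$ points. Taking $M$ to be a large absolute constant, we can fix the signs so that $\|\Phi_j\|_\infty\le2M\sqrt{j2^j}$ for every $j$. Now let
\[
\phi:=\sum_{j\ge1}j^{-2}\,2^{-j(k+1/2)}\,\Phi_j .
\]
The $j$th term has $C^k$ norm at most $Cj^{-3/2}$, so $\phi\in C^k(S^2)$. For $2^{j-1}\le n<2^j$ we have $\|\phi_n\|=j^{-2}2^{-j(k+1/2)}$, which gives~\eqref{eq:spectrum}. \qed

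\end{document}
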